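# Batch Linear Queries over Correlated Data: When Is a Data-Independent Strategy Near-Optimal under Differential Privacy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The low-rank mechanism answers a batch of linear queries by perturbing a fixed set of linear measurements of the data. Yuan et al. [2015] asked how it could also exploit correlations between data values. We determine, for graph smoothness models, when such a data-independent strategy can compete with every differentially private mechanism. The database consists of $n$ nonnegative real counts, and the differences between counts that are adjacent in a given graph have bounded $\mathcal L_p$ norm. Error is the worst-case root of the expected total squared error. Under $\epsilon$-differential privacy with $\epsilon\le1$, the answer is not monotone in $p$.

- For $p\ge2$, a relaxed workload decomposition is within $O(\sqrt{\log n})$ of optimal for every workload and graph.
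- For $p=1$ and polynomially bounded edge weights, a fixed strategy followed by linear programming is within $O(\log^4n)$ of optimal for every workload and graph.
- For each $1<p<2$, there are instances on which every fixed strategy, with any additive noise and any post-processing, loses a factor $n^{\Omega(1)}$.

Both of our mechanisms run in polynomial time. They have analogues under $(\epsilon,\delta)$-differential privacy with $\delta\le\epsilon^2/100$, provided for $p\ge2$ that the model tolerates rounding of the counts.

## 1. INTRODUCTION

Differential privacy [Dwork et al. 2006] limits the influence that one record may have on published statistics. A basic task under this constraint is to answer a batch of linear queries. The database is a vector $x$ of $n$ unit counts, the batch is an $m\times n$ workload matrix $W$, and the goal is to approximate $Wx$.

Knowing that the counts are correlated can help considerably. Suppose that a clinic publishes its numbers of visits on four consecutive days with $\epsilon=0.1$. Adding Laplace noise to each count gives total squared error $8/\epsilon^2=800$. Now suppose that consecutive counts differ by at most 2. The clinic can perturb only the total and report a quarter of it for each day. The noise contributes $1/(2\epsilon^2)=50$ and the squared bias is at most 20, so the error falls to at most 70. If the assumption is wrong, accuracy suffers but privacy does not.

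This is an example of a *strategy mechanism*. Such a mechanism fixes a matrix $L$ without looking at the data, privately releases $Lx$ plus data-independent noise, and computes its answers from that release. The matrix mechanism [Li et al. 2010] and the low-rank mechanism (LRM) of Yuan et al. [2015] have this form. LRM finds $L$ through a decomposition $W\approx BL$, which captures correlations among the queries. Its authors close by proposing to use correlations among the data values as well.

There is reason to doubt that a fixed strategy is the right tool for this. Many methods for correlated data first inspect the database privately and then decide what to measure. We therefore compare strategy mechanisms with *all* private mechanisms.

Let $G$ be a graph on the unit counts with positive edge weights $c_e$. Let $\nabla x$ have the entry $c_e(x_i-x_j)$ for each edge $e=(i,j)$. For $V>0$, consider the model

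$$\mathcal C_p(G,V)=\{x\in\mathbb R_+^n:\ \|\nabla x\|_p\le V\}.$$

The case $p=\infty$ describes slowly varying data, as in the example. The case $p=2$ describes data concentrated on low frequencies. The case $p=1$ is bounded total variation, which allows a few sharp jumps.

Privacy must hold for all pairs of real databases at $\mathcal L_1$ distance at most 1. The error of a mechanism is the largest value of $(\mathbb E\|M(x)-Wx\|_2^2)^{1/2}$ over the model. Let $\mathrm{opt}$ be the least error of any $\epsilon$-differentially private mechanism on $\mathcal C_p(G,V)$.

**Theorem 1.1.** *Let $0<\epsilon\le1$ and $n\ge2$.*

1. *Let $2\le p\le\infty$. For all $W,G,V$, some $\epsilon$-differentially private strategy mechanism with linear reconstruction has error $O(\sqrt{\log n})\cdot\mathrm{opt}$.*
2. *Let $p=1$. For all $W$, $V$, and $G$ with weights in $[1,n^{O(1)}]$, some $\epsilon$-differentially private strategy mechanism has error $O(\log^4n)\cdot\mathrm{opt}$.*
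3. *Let $1<p<2$. There is $c_p>0$ with the following property. For infinitely many $n$, there are an unweighted graph, a $0/1$ workload and a bound $V$ on which every $\epsilon$-differentially private strategy mechanism has error at least $n^{c_p}\cdot\mathrm{opt}$.*

*The mechanisms in parts 1 and 2 run in polynomial time.*

So, for $p=1$ and $p\ge2$, no data-dependent partitioning or query selection can improve the worst-case error by more than logarithmic factors, whatever the workload. For intermediate $p$, private selection can improve it polynomially.

We prove somewhat more than Theorem 1.1. Part 1 allows any matrix that annihilates constant vectors in place of $\nabla$. The strategy of part 2 does not depend on $V$, and with high probability a variant of its reconstruction adapts to the smoothness of each database. Part 3 also covers adaptively chosen Laplace or Gaussian measurements.

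Each part rests on a different idea. For $p\ge2$, we average the Jacobian of an arbitrary private mechanism and obtain a decomposition $W\approx BL$ that is nearly as accurate. For $p=1$, we use oblivious routing to split the database linearly into a few pieces, each of which behaves like a small database. For $1<p<2$, we hide the data on one of many overlapping sets. The exponential mechanism can find that set, but noisy linear measurements cannot.

Section 2 discusses earlier work, and Section 3 gives definitions and two basic lemmas. Sections 4, 5 and 6 prove the three parts of Theorem 1.1. Section 7 concludes.

## 2. RELATED WORK

Section 2.1 reviews mechanisms for linear queries. Section 2.2 identifies the earlier ideas used in our proofs.

### 2.1. Mechanisms for Linear Queries

Hardt and Talwar [2010] began the comparison of a mechanism with the best one for the same workload, and we use their real-valued model of databases. For unrestricted databases, data-independent noise is near-optimal [Bhaskara et al. 2012; Nikolov et al. 2013; Edmonds et al. 2020]. The closest results to ours are those of Nikolov et al. [2013] and Nikolov [2015], which achieve polylogarithmic ratios when the number of records is bounded. Błasiok et al. [2019] and Nikolov [2023] give further guarantees in that setting. The benchmarks in these works do not account for relations between different counts.

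Methods that use such relations include Fourier perturbation [Rastogi and Nath 2010], the compressive mechanism [Li et al. 2011], histogram merging [Xu et al. 2013], and DAWA [Li et al. 2014]. Hay et al. [2016] compare data-dependent and data-independent methods experimentally. Le Ny and Pappas [2014] design private filters for inputs with known second-order statistics. To our knowledge, none of these methods has been shown to compete with all private mechanisms for arbitrary workloads under a smoothness model. Dagan et al. [2024] obtain near-optimal mean estimators for records with a known covariance. Their assumption concerns the coordinates of one record, whereas ours concerns the histogram.

### 2.2. Origins of the Techniques

With the measurements fixed, linear estimators are known to be nearly minimax over quadratically convex sets [Donoho et al. 1990; Juditsky and Nemirovski 2018]. Section 4 uses the semidefinite bias bound from this literature. The observation that the covariance of a private mechanism must cover the movement of its mean goes back to Kasiviswanathan et al. [2010]. Integration by parts is used in privacy lower bounds by Cai et al. [2023].

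Lemma 3.1 is a version of the input smoothing principle of Zou [2026]. Lemma 3.2 uses the extension formula of Borgs et al. [2018]. We prove both for completeness.

Section 5 relies on the routing theorem of Räcke [2008], and on the $J$- and $K$-functionals of interpolation theory [Bergh and Löfström 1976]. At each scale it follows the approach of Nikolov et al. [2013], with a reconstruction in the style of Candès and Tao [2007]. Section 6 uses the information argument of Arias-Castro et al. [2013], a moment bound of Rosenthal's type [1970], and private top-$k$ selection [Bhaskar et al. 2010].

## 3. PRELIMINARIES

Throughout, $n\ge2$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon^2/100$. The letter $C$ denotes an absolute constant that may change between occurrences. Running times count real arithmetic, sampling, and the solution of convex programs of polynomial size. Table I lists the main notation.

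**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $x$, $W$ | vector of $n$ unit counts, and $m\times n$ workload |
| $L$, $B$ | strategy and linear reconstruction |
| $\mathcal C$ | model, the set of databases on which accuracy is required |
| $\nabla$ | weighted edge differences in $G$ |
| $\nu$, $\sigma$ | noise vector and its scale |
| $g$ | standard Gaussian vector |

### 3.1. Privacy and Error

Databases $x,x'\in\mathbb R_+^n$ are *neighbors* if $\|x-x'\|_1\le1$. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if

$$\Pr(M(x)\in E)\le e^\epsilon\Pr(M(x')\in E)+\delta$$

for all neighbors and all events $E$. For $\delta=0$ this is $\epsilon$-differential privacy. We define

$$\mathrm{opt}_{\epsilon,\delta}(\mathcal C)=\inf_M\ \sup_{x\in\mathcal C}\big(\mathbb E\|M(x)-Wx\|_2^2\big)^{1/2}.$$

The infimum ranges over all $(\epsilon,\delta)$-differentially private mechanisms, with no limit on computation.

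### 3.2. Noise for Strategy Mechanisms

Our strategies have columns of $\mathcal L_2$ norm at most 1. For $\delta>0$, the Gaussian mechanism [Dwork and Roth 2014] makes $Lx+\nu$ private with

$$\nu=\sigma g,\qquad \sigma=\sqrt{8\ln(2/\delta)}/\epsilon.$$

For $\delta=0$, we add a second term that is almost always zero. Put $\beta=4\ln n$, $\tau=2\beta/\epsilon$ and $\sigma=\sqrt{2\beta}/\epsilon$. Let $Z$ have independent integer coordinates with $\Pr(Z_i=k)\propto e^{-\beta|k|}$, and set $\nu=\sigma g+\tau LZ$.

**Lemma 3.1.** *If the columns of $L$ have norm at most 1, then $Lx+\sigma g+\tau LZ$ is $\epsilon$-differentially private.*

*Proof.* Fix an output, and let $f(x)$ be its density on input $x$. The function

$$F(s)=\ln f(x+se_i)+s^2/(2\sigma^2)$$

is convex, because it is the logarithm of a sum of log-convex functions, one for each value of $Z$. Shifting $Z_i$ by one shows that $f(x\pm\tau e_i)\le e^\beta f(x)$. For $|s|\le\tau$, convexity now gives

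$$\ln\frac{f(x+se_i)}{f(x)}\le F(s)-F(0)\le|s|\Big(\frac\beta\tau+\frac\tau{2\sigma^2}\Big)=\epsilon|s|.$$

Apply this to one coordinate at a time. ∎

Since $\mathbb EZ_i^2\le3n^{-4}$, we have $\mathbb E\|\tau LZ\|_2^2\le C/\epsilon^2$. Hence, for both kinds of noise, $\mathbb E\nu=0$, $\epsilon\sigma\ge1$, and

$$\mathbb E\|B\nu\|_2^2\le C\sigma^2\|B\|_F^2,\qquad \mathbb E\max_{j\le N}\langle v_j,\nu\rangle^2\le C\sigma^2\ln(2N)\tag{1}$$

for every matrix $B$ and all vectors $v_1,\dots,v_N$ of norm at most 1.

### 3.3. Regularizing a Private Mechanism

A private mechanism need not be continuous in its input. The next lemma removes this difficulty when $\delta=0$.

**Lemma 3.2.** *Let $P_x$ be the output laws of an $\epsilon$-differentially private mechanism on a convex set of databases. There are probability laws $P_x^\circ$ such that, for all $x,y$,*

$$P_x^\circ\le e^\epsilon P_x,\qquad P_x^\circ\le e^{2\epsilon\|x-y\|_1}P_y^\circ.$$

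*If $P_x$ is the law of $Lx+\nu$ for all $x\in\mathbb R^n$, then $P_x^\circ$ is the law of $Lx+\nu^\circ$ for a fixed noise $\nu^\circ$.*

*Proof.* Let $\bar P_x$ be the largest measure dominated by $e^{\epsilon\|x-y\|_1}P_y$ for every $y$. Group privacy gives $P_x\le e^{\epsilon(\|x-y\|_1+1)}P_y$, so $e^{-\epsilon}P_x\le\bar P_x\le P_x$. The triangle inequality gives $\bar P_x\le e^{\epsilon\|x-y\|_1}\bar P_y$. Normalize $\bar P_x$ to obtain $P_x^\circ$. The construction commutes with translations, which proves the last claim. ∎

## 4. WORKLOAD DECOMPOSITION FOR $p\ge2$

Let $A$ be any $d\times n$ matrix with $A\mathbf 1=0$, and let $2\le p\le\infty$. This section treats the model

$$\mathcal C=\{x\ge0:\|Ax\|_p\le1\}.$$

Besides $A=\nabla/V$, it covers higher-order differences and bounds on high Fourier frequencies. We say that the model *tolerates rounding* if $\|Ah\|_p\le1/4$ whenever $\|h\|_\infty\le1$.

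Section 4.1 formulates the decomposition. Section 4.2 studies the mean of an arbitrary mechanism, and Section 4.3 compares the two.

### 4.1. Optimization Program Formulation

The relaxed program of Yuan et al. [2015] bounds $\|W-BL\|_F$ by a tuning parameter. We instead charge for the bias that $W-BL$ can cause on the model. Let $p'=p/(p-2)$ be the exponent conjugate to $p/2$, and consider

$$\begin{aligned}\min_{W',X,Y,\lambda\ge0}\quad&\sigma^2\,\mathrm{tr}(Y)+\|\lambda\|_{p'}\\ \text{s.t.}\quad&\begin{pmatrix}Y&W'\\W'^T&X\end{pmatrix}\succeq0,\qquad X_{ii}\le1\ \ \forall i,\\&(W-W')^T(W-W')\preceq A^T\mathrm{diag}(\lambda)A.\end{aligned}\tag{2}$$

The last constraint is a linear matrix inequality by the Schur complement, so the program is convex. A Gram factorization of the block matrix gives $B$ and $L$ with $BB^T=Y$, $BL=W'$ and $L^TL=X$. The mechanism outputs $B(Lx+\nu)$.

**Lemma 4.1.** *This mechanism is $(\epsilon,\delta)$-differentially private. Its expected squared error on $\mathcal C$ is at most $C$ times the value of Program (2).*

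*Proof.* The columns of $L$ have norm at most 1, which gives privacy. By (1), the variance is at most $C\sigma^2\mathrm{tr}(Y)$. By Hölder's inequality, the squared bias is at most $\sum_j\lambda_j(Ax)_j^2\le\|\lambda\|_{p'}$. ∎

### 4.2. The Mean of a Private Mechanism

Let $\mathcal D=\{\theta\ge0:\|A\theta\|_p\le1/2\}$.

**Lemma 4.2.** *Suppose that one of the following holds.*

- *(a) $M$ is $\epsilon$-differentially private and has error at most $\xi$ on $\mathcal C$.*
- *(b) The model tolerates rounding, $M$ is $(\epsilon,\delta)$-differentially private on integer databases, and $M$ has error at most $\xi$ on the integer points of $\mathcal C$.*

*Then there are a Lipschitz map $\mu:\mathcal D\to\mathbb R^m$ and matrices $\Omega(\theta)\succeq0$ such that, for almost every $\theta$ and all $u$ and $i$,*

$$\|\mu(\theta)-W\theta\|_2\le2\xi,\qquad\mathrm{tr}\,\Omega(\theta)\le4\xi^2,\qquad|\langle u,\partial_i\mu(\theta)\rangle|\le5\epsilon\sqrt{u^T\Omega(\theta)u}.$$

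*Proof.* (a) Draw $z$ from the law $P_\theta^\circ$ of Lemma 3.2. Let $\mu(\theta)=\mathbb Ez$, and let $\Omega(\theta)$ be the second moment matrix of $z-W\theta$. Its trace is at most $e\xi^2$, which gives the first two bounds. The density of $P^\circ_{\theta+h}$ with respect to $P^\circ_\theta$ differs from 1 by at most $e^{2\epsilon\|h\|_1}-1$. Therefore

$$|\langle u,\mu(\theta+h)-\mu(\theta)\rangle|\le(e^{2\epsilon\|h\|_1}-1)\sqrt{u^T\Omega(\theta)u}.$$

This gives the Lipschitz property and the third bound.

(b) We first compare two neighboring integer databases. Let $\langle u,M\rangle$ have densities $f,f'$ (with respect to a common measure), means $a,a'$ and standard deviations $s,s'$ on them. Put $r=(f-e^\epsilon f')_++(f'-e^\epsilon f)_+$. Then $\int r\le2\delta$, $r\le f+f'$, and $|f-f'|\le\frac\epsilon2(f+f')+r$. Consequently,

$$\int\frac{(f-f')^2}{f+f'}\le\epsilon^2+4\delta\le1.04\,\epsilon^2.$$

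Centering at $(a+a')/2$ and applying Cauchy–Schwarz gives

$$(a-a')^2\le1.04\,\epsilon^2\big(s^2+s'^2+(a-a')^2/2\big),$$

and hence

$$|a-a'|\le2\epsilon(s+s').\tag{3}$$

Now round the coordinates of $\theta$ independently. If $\theta_i$ has fractional part $t$, let $y_i-\lfloor\theta_i\rfloor$ equal $0,1,2$ with respective probabilities

$$\pi_0=(1-t)^2/2,\qquad\pi_1=1/2+t(1-t),\qquad\pi_2=t^2/2.$$

Then $\mathbb Ey=\theta+\mathbf 1/2$. Also $y\ge0$ and $\|y-\theta\|_\infty\le2$, so $y\in\mathcal C$. Let $\mu(\theta)=\mathbb EM(y)-W\mathbf 1/2$, and let $\Omega(\theta)$ be the second moment matrix of $M(y)-Wy$. The first two bounds follow. The map $\mu$ is continuous and piecewise polynomial.

Condition on all coordinates of $y$ except the $i$-th. Let $a_k$ and $s_k$ be the mean and standard deviation of $\langle u,M(y)\rangle$ in case $k\in\{0,1,2\}$. The derivative of $\sum_k\pi_ka_k$ in $t$ is $(1-t)(a_1-a_0)+t(a_2-a_1)$. By (3), its absolute value is at most

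$$2\epsilon\big((1-t)s_0+s_1+ts_2\big)\le2\epsilon\sum_k\sqrt{2\pi_k}\,s_k\le5\epsilon\Big(\sum_k\pi_ks_k^2\Big)^{1/2}.$$

Averaging over the other coordinates with Jensen's inequality gives the third bound, and with it the Lipschitz property. ∎

### 4.3. Optimality Analysis

Put $\alpha=\min\{\sqrt p,\sqrt{2\ln(2d)}\}$.

**Theorem 4.3. Optimality of the relaxed decomposition.** *Let $p\ge2$ and $A\mathbf 1=0$. Suppose that $\delta=0$ or that the model tolerates rounding. Then the mechanism of Section 4.1 has error*

$$O(\epsilon\sigma+\alpha)\cdot\mathrm{opt}_{\epsilon,\delta}(\mathcal C).$$

*If the model tolerates rounding, this holds even when the competing mechanisms need only be private and accurate on integer databases.*

*Proof.* Take a competing mechanism with error $\xi$, and let $\mu$ and $\Omega$ be as in Lemma 4.2. Define

$$\mathcal B=\{BL:\ \|B\|_F\le10\epsilon\xi,\ \|Le_i\|_2\le1\ \forall i\},$$

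$$\mathcal S=\{\Sigma\succ0:\ \|\mathrm{diag}(A\Sigma A^T)\|_{p/2}\le1\}.$$

The block matrix description in (2) shows that $\mathcal B$ is convex and compact. We claim that for each $\Sigma\in\mathcal S$, some $W'\in\mathcal B$ satisfies

$$\|(W-W')\Sigma^{1/2}\|_F\le64\alpha\xi.\tag{4}$$

*A distribution on the model.* The coordinates of $A\Sigma^{1/2}g$ are Gaussian, and their standard deviations have $\mathcal L_p$ norm at most 1. The usual bounds on Gaussian moments and maxima give $\mathbb E\|A\Sigma^{1/2}g\|_p\le\alpha$.

Let $\zeta=\Sigma^{1/2}g/(8\alpha)$. For a sufficiently large number $N$, the seminorm

$$q(g)=2\|A\zeta\|_p+\|\zeta\|_\infty/N$$

has mean at most $1/2$. Any seminorm of $g$ has Lipschitz constant at most $\sqrt{\pi/2}$ times its mean. Thus $\varphi=(1-q)_+$ is 1-Lipschitz in $g$, has compact support, and satisfies $\mathbb E\varphi\ge1/2$. On its support, $\theta=N\mathbf 1+\zeta$ belongs to $\mathcal D$.

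*The averaged Jacobian.* Let $D\mu$ denote the Jacobian of $\mu$, and set

$$W'=\frac{\mathbb E[\varphi\,D\mu(\theta)]}{\mathbb E\varphi},\qquad\bar\Omega=\frac{\mathbb E[\varphi\,\Omega(\theta)]}{\mathbb E\varphi}.$$

By Jensen's inequality, $|\langle u,W'e_i\rangle|\le5\epsilon\sqrt{u^T\bar\Omega u}$ for all $u$. So every column of $W'$ lies in the image of the unit ball under $B=5\epsilon\bar\Omega^{1/2}$. Since $\|B\|_F\le10\epsilon\xi$, we have $W'\in\mathcal B$.

*Its bias.* Write $b=\mu(\theta)-W\theta$. Gaussian integration by parts, applied to the Lipschitz function $\varphi b$, gives

$$\mathbb E[\varphi\,b\,g^T]=\frac{\mathbb E\varphi}{8\alpha}(W'-W)\Sigma^{1/2}+\mathbb E[b\,(\mathrm{grad}\,\varphi)^T].$$

The coordinates of $g$ are orthonormal random variables. By Bessel's inequality, the left side has Frobenius norm at most $2\xi$. The last term also has norm at most $2\xi$. This proves (4).

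*One decomposition for all $\Sigma$.* The square of the left side of (4) is convex in $W'$ and linear in $\Sigma$. By Sion's minimax theorem, a single $W'\in\mathcal B$ satisfies (4) for every $\Sigma\in\mathcal S$, and hence on the closure of $\mathcal S$. For $H=(W-W')^T(W-W')$, conic duality gives

$$\sup_{\Sigma\in\mathcal S}\mathrm{tr}(H\Sigma)=\min\{\|\lambda\|_{p'}:\ \lambda\ge0,\ H\preceq A^T\mathrm{diag}(\lambda)A\}.$$

Strong duality holds because a small multiple of the identity is strictly feasible on the left. So Program (2) has value at most $(10\epsilon\sigma\xi)^2+(64\alpha\xi)^2$. Lemma 4.1 completes the proof. ∎

For a graph we have $d\le n^2$, and for $\delta=0$ we have $\epsilon\sigma=O(\sqrt{\log n})$. This proves part 1 of Theorem 1.1. For $\delta>0$, $p=2$ and a model that tolerates rounding, the ratio is $O(\sqrt{\log(1/\delta)})$, independent of $n$, $m$ and $\epsilon$.

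## 5. WORKLOAD DECOMPOSITION FOR $p=1$

In this section, the edge weights lie in $[1,U]$ with $U=n^{O(1)}$. For $t>0$, define

$$J_t(h)=\|h\|_1+t\|\nabla h\|_1,\qquad K_t(x)=\min_{y\in\mathbb R^n}\big(\|x-y\|_1+t\|\nabla y\|_1\big).$$

Let $J_\infty(h)$ equal $\|h\|_1$ if $\nabla h=0$, and $\infty$ otherwise. The curve $t\mapsto K_t(x)$ records how well $x$ can be approximated by histograms of small variation.

Section 5.1 splits the database into scales. Section 5.2 builds a strategy for one scale, and Section 5.3 combines the scales.

### 5.1. Splitting the Database

The *congestion* of a flow is the largest ratio of absolute flow to capacity on an edge. We use the following published result.

**Theorem 5.1 [Räcke 2008].** *For a connected undirected graph with $N$ vertices and positive capacities, one can compute in polynomial time a linear map $F$ with the following property. For every demand vector $b$ with sum zero, $Fb$ is a flow that routes $b$, and its congestion is at most $O(\log N)$ times the least congestion of any flow routing $b$.*

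The map is linear because Räcke's scheme is a fixed convex combination of tree routings. Kelner et al. [2014] describe oblivious routing in this operator form. Let $\kappa=O(\log n)$, with $\kappa\ge2$, bound the ratio for $n+1$ vertices.

**Lemma 5.2.** *For each $t>0$, one can compute matrices $S_t$ and $E_t$ such that*

$$h=S_th+E_t(t\nabla h)\quad\text{for all }h\in\mathbb R^n,\tag{5}$$

*and every column $v$ of either matrix has $J_t(v)\le\kappa$.*

*Proof.* Give each edge $e$ capacity $tc_e$. Add a root, and join it to every vertex by an edge of capacity 1. Let $\Lambda$ be the diagonal matrix of capacities. Let $D$ be the edge–vertex incidence matrix with the root's column removed, oriented so that $\Lambda Dh=(h,t\nabla h)$.

Apply Theorem 5.1, letting the root absorb any excess demand. We obtain $F$ with $D^TF=I$. For every flow $f$, the flow $FD^Tf$ routes the same demand as $f$. Hence $\Lambda^{-1}FD^T\Lambda$ has absolute row sums at most $\kappa$.

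Set $(S_t\ \ E_t)=F^T\Lambda^{-1}$. Then $F^T\Lambda^{-1}\Lambda D=I$, which is (5). The values $J_t(v)$ are the absolute column sums of $\Lambda DF^T\Lambda^{-1}$, the transpose of the matrix above. ∎

Let $t_j=2^j/(nU)$ for $0\le j\le\ell$, where $\ell=O(\log n)$ is the first index with $t_\ell\ge n$. Let $t_{\ell+1}=\infty$. Put $R_j(x)=K_{t_j}(x)$ for $j\le\ell$, and $R_{\ell+1}(x)=\|x\|_1$.

**Lemma 5.3.** *One can compute matrices $\Delta_0,\dots,\Delta_{\ell+1}$ with sum $I$, and matrices $P_j$ with $O(n^2)$ columns, such that:*

- *(a) every column $v$ of $P_j$ has $J_{t_j}(v)\le\kappa$;*
- *(b) every column of $\Delta_j$ equals $P_j\theta$ for some $\theta$ with $\|\theta\|_1\le2$;*
- *(c) for every $x$, $\Delta_jx=P_j\theta$ for some $\theta$ with $\|\theta\|_1\le3R_j(x)$.*

*Proof.* Write $S_j,E_j$ for the matrices of Lemma 5.2 at $t_j$. Since $J_{t_0}(e_i)\le2$, we may take $S_0=I$ and $E_0=0$. Let $\Pi$ replace each coordinate by the average over its connected component. By (5), $S_\ell\Pi=\Pi$.

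For $j<\ell$, set $\Delta_j=S_j-S_{j+1}$, and let $P_j$ consist of the columns of $S_j,E_j,S_{j+1},E_{j+1}$. Properties (a) and (b) are immediate. For any $y$, equation (5) gives

$$\Delta_jx=(S_j-S_{j+1})(x-y)+E_{j+1}(2t_j\nabla y)-E_j(t_j\nabla y).$$

Choosing the $y$ that attains $K_{t_j}(x)$ proves (c).

Next, set $\Delta_\ell=S_\ell-\Pi=S_\ell(I-\Pi)$ and $P_\ell=S_\ell$. Again (a) and (b) are immediate. All weights are at least 1, so each coordinate of a vector $y$ is within $\|\nabla y\|_1$ of its component average. Therefore $\|(I-\Pi)x\|_1\le2\|x-y\|_1+n\|\nabla y\|_1$, which proves (c).

Finally, set $\Delta_{\ell+1}=P_{\ell+1}=\Pi$, for which all three properties hold. The sum of the $\Delta_j$ telescopes to $I$. ∎

### 5.2. The Strategy for One Scale

Fix $j$ and drop it from the notation. Call the columns of $WP$ *atoms*. If all atoms are zero, the scale can be ignored.

Otherwise, run Gram–Schmidt on the atoms, always choosing an atom with the longest residual. This produces orthonormal vectors $u_1,\dots,u_s$, with $s\le n$, and residual lengths $\rho_1\ge\dots\ge\rho_s>0$. Let $Q_k$ be the projection onto the orthogonal complement of $u_1,\dots,u_k$. Every atom $a$ has $\|Q_ka\|_2\le\rho_{k+1}$ for $k<s$. Define

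$$\bar\rho_k=\max\{\rho_k,\rho_1/n\},\qquad\Phi z=\big(\langle u_k,z\rangle/\bar\rho_k\big)_{k\le s}.$$

For an atom $a$, write $r_k=\|Q_{k-1}a\|_2$. Then

$$\|\Phi a\|_2^2=\sum_k\frac{r_k^2-r_{k+1}^2}{\bar\rho_k^2}\le\int_0^{\rho_1^2}\frac{dv}{\max\{v,\rho_1^2/n^2\}}=1+2\ln n.\tag{6}$$

Reconstruction uses the following polynomially many *test vectors*:

$$u_k/\bar\rho_k\quad(1\le k\le s),\qquad Q_ka/\bar\rho_{k+1}^2\quad(0\le k<s,\ a\text{ an atom}).$$

**Lemma 5.4.** *Let $R\in[0,\infty]$, and suppose that a model $\mathcal C$ contains every $y\ge0$ with $J_t(y)$ finite and at most $R$. Let $z=WP\theta$, where $\|\theta\|_1\le6R$, and suppose that $|\langle\psi,z\rangle|\le2T$ for every test vector $\psi$. Then*

$$\|z\|_2\le C\kappa(1+\epsilon T)\,\mathrm{opt}_{\epsilon,\delta}(\mathcal C).$$

*Proof.* We may assume $R>0$. Set

$$b=\min\{R,\lfloor1/\epsilon\rfloor\},\qquad k=\min\{s,\max\{1,\lfloor\epsilon R\rfloor\}\},\qquad\Gamma^2=\sum_{i\le k}\rho_i^2.$$

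Then $bk\le R$. We first show that every private mechanism $M$ has error $\xi\ge b\Gamma/(8\kappa)$ on $\mathcal C$.

The $i$-th chosen atom is $Wv$ for a column $v$ of $P$, and $\langle u_i,Wv\rangle=\rho_i$. Taking either the positive or the negative part of $v$ gives a vector $v_i\ge0$ with $J_t(v_i)\le\kappa$ and $|\langle u_i,Wv_i\rangle|\ge\rho_i/2$. For independent uniform bits $\chi_i\in\{0,1\}$, the database

$$y=\frac b\kappa\sum_{i\le k}\chi_iv_i$$

belongs to $\mathcal C$.

Flipping $\chi_i$ moves $y$ by at most $\lfloor1/\epsilon\rfloor$ in $\mathcal L_1$, and moves $\langle u_i,Wy\rangle$ by at least $b\rho_i/(2\kappa)$. By group privacy, the two output laws are $(1,0.02)$-indistinguishable. Any rule for telling them apart has average error probability at least $0.98/(1+e)>1/4$. So $|\langle u_i,M(y)-Wy\rangle|\ge b\rho_i/(4\kappa)$ with probability at least $1/4$. Summing the expected squares over the orthonormal vectors $u_i$ gives $\xi^2\ge b^2\Gamma^2/(64\kappa^2)$.

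If $R<1/\epsilon$, then $b\ge R/2$, and $\|z\|_2\le6R\rho_1\le96\kappa\xi$.

If $R\ge1/\epsilon$, then $b\ge1/(2\epsilon)$, so $\Gamma\le16\kappa\epsilon\xi$. Note that $\sum_{i\le k}\bar\rho_i^2\le2\Gamma^2$. The first family of tests gives

$$\sum_{i\le k}\langle u_i,z\rangle^2\le8T^2\Gamma^2.$$

If $k=s$, this sum is $\|z\|_2^2$. Otherwise $R\le2k/\epsilon$, and the second family gives

$$\|Q_kz\|_2^2=\sum_a\theta_a\langle Q_ka,z\rangle\le12RT\bar\rho_{k+1}^2\le48T\Gamma^2/\epsilon.$$

In either case, $\|z\|_2\le C(T+1/\epsilon)\Gamma$, as required. ∎

### 5.3. Utility Analysis

Let $L$ stack the matrices $\Phi_jW\Delta_j/\omega$, where

$$\omega=2\sqrt{(\ell+2)(1+2\ln n)}=O(\log n).$$

By (6) and Lemma 5.3(b), its columns have norm at most 1. So $Lx+\nu$ is private. The strategy depends only on $W$ and $G$.

For a database $x$, define the set of databases that are no larger than $x$ and at least as smooth at every scale:

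$$\mathcal C(x)=\{y\ge0:\ \|y\|_1\le\|x\|_1,\ K_t(y)\le K_t(x)\ \text{for all }t>0\}.$$

**Theorem 5.5. Optimality under bounded variation.** *Let $G$ have weights in $[1,n^{O(1)}]$. From $Lx+\nu$, each of the following can be computed in polynomial time.*

- *(i) Given $V$: answers whose error on $\mathcal C_1(G,V)$ is $O(\epsilon\sigma\log^{7/2}n)\cdot\mathrm{opt}_{\epsilon,\delta}(\mathcal C_1(G,V))$.*
- *(ii) Given no bound on the data: answers that, for every $x\ge0$, lie within $O(\epsilon\sigma\log^{7/2}n)\cdot\mathrm{opt}_{\epsilon,\delta}(\mathcal C(x))$ of $Wx$ in $\mathcal L_2$, with probability at least $1-1/n$.*

*Proof.* Multiply the $j$-th block of the release by $\omega$ and invert $\Phi_j$ on the span of the atoms. This gives

$$\tilde z_j=W\Delta_jx+\omega\sum_k\nu_{j,k}\,\bar\rho_{j,k}\,u_{j,k}.$$

For each test vector $\psi$ of scale $j$, we have $\langle\psi,\tilde z_j-W\Delta_jx\rangle=\omega\langle v,\nu\rangle$ for a fixed vector $v$ of norm at most 1. For the second family of tests, this uses $\|Q_ka\|_2\le\bar\rho_{k+1}$ and the monotonicity of $\bar\rho$. Let $T$ be the largest absolute value of these quantities over all scales and tests. By (1),

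$$\mathbb ET^2\le C\omega^2\sigma^2\ln n.$$

Define $f_j(\theta)=\max_\psi|\langle\psi,WP_j\theta-\tilde z_j\rangle|$. The vector $\theta_j$ of Lemma 5.3(c) has $f_j(\theta_j)\le T$. In both parts we choose vectors $\hat\theta_j$ by linear programming and output $\sum_jWP_j\hat\theta_j$. The error is $\sum_jWP_j(\hat\theta_j-\theta_j)$.

(i) Let $\hat\theta_j$ minimize $f_j$ subject to $\|\theta\|_1\le3t_jV$. For $j=\ell+1$ there is no constraint. If $x$ is in the model, then $K_t(x)\le tV$, so $\theta_j$ is feasible. Lemma 5.4 therefore applies to $\hat\theta_j-\theta_j$ with $R=t_jV$. Summing over scales bounds the norm of the error by

$$C(\ell+2)\kappa(1+\epsilon T)\cdot\mathrm{opt}_{\epsilon,\delta}(\mathcal C_1(G,V)).$$

Taking the root mean square proves (i).

(ii) Choose $T_0=C\omega\sigma\sqrt{\ln n}$ so that $T\le T_0$ with probability at least $1-1/n$. This is possible by a Gaussian union bound, together with $\Pr(Z\ne0)\le2n^{-3}$ when $\delta=0$. Let $\hat\theta_j$ minimize $\|\theta\|_1$ subject to $f_j(\theta)\le T_0$. When $T\le T_0$, the vector $\theta_j$ is feasible, so $\|\hat\theta_j-\theta_j\|_1\le6R_j(x)$.

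It remains to check the hypothesis of Lemma 5.4 for $\mathcal C(x)$ and $R=R_j(x)$. For $j=\ell+1$ it is immediate. For finite $t=t_j$, let $y\ge0$ satisfy $J_t(y)\le K_t(x)$. Then $\|y\|_1\le K_t(x)\le\|x\|_1$, and for every $t'>0$,

$$K_{t'}(y)\le\min\{1,t'/t\}\,J_t(y)\le\min\{1,t'/t\}\,K_t(x)\le K_{t'}(x).$$

Thus $y\in\mathcal C(x)$. Apply Lemma 5.4 with $T_0$ and sum over scales. ∎

Taking $\delta=0$ in (i) proves part 2 of Theorem 1.1. If $G$ has no edges, then $\mathcal C(x)$ consists of all databases no larger than $x$. The small-database setting of Nikolov et al. [2013] is thus a special case of (ii).

## 6. LIMITS OF LINEAR STRATEGIES

The lower bounds in this section apply to every mechanism that post-processes one of the following two kinds of observation. We call these *linear-measurement mechanisms*.

- **Fixed strategy.** It observes $Lx+\nu$, for any matrix $L$ and any data-independent noise that makes this release $\epsilon$-differentially private.
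- **Adaptive strategy.** It chooses a bounded number of vectors $a_1,a_2,\dots$ adaptively and observes each $\langle a_t,x\rangle$ with independent Gaussian or Laplace noise of scale 1. On every run, $\sum_ta_{ti}^2\le\epsilon^2$ for every $i$.

The second kind includes both the Laplace and the Gaussian versions of LRM. Section 6.1 gives a lower bound for these mechanisms and a selection procedure that escapes it. Sections 6.2 and 6.3 apply both tools.

### 6.1. Measurement and Selection

**Lemma 6.1.** *Let $x^1,\dots,x^K\in\mathcal C$, with $K\ge4$, have answers $Wx^j$ at pairwise distance at least $r$. Suppose that for some database $x^0$,*

$$\frac1K\sum_j(x^j-x^0)(x^j-x^0)^T\preceq\frac{I}{16n\epsilon^2}.$$

*Then every linear-measurement mechanism has error at least $r/5$ on $\mathcal C$.*

*Proof.* We find a matrix $H\succeq0$ with $H_{ii}\le\epsilon^2$ such that the laws of the observations satisfy

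$$d_{\mathrm{TV}}(P_{x^0},P_{x^0+h})\le\sqrt{h^THh}.\tag{7}$$

For an adaptive strategy, let $H=\mathbb E_{x^0}\sum_ta_ta_t^T$. Shifting either kind of noise by $v$ has Kullback–Leibler divergence at most $v^2/2$. The chain rule and Pinsker's inequality give (7).

For a fixed strategy, privacy depends only on differences of inputs, so it holds on all of $\mathbb R^n$. Replace $P_x$ by the law $P_x^\circ$ of Lemma 3.2. This multiplies the expected squared error of any post-processing by at most $e$. The map $v(x)=\sqrt{dP_x^\circ/dP_0^\circ}$ into $L^2(P_0^\circ)$ satisfies $\|v(x)-v(y)\|\le e^{\epsilon\|x-y\|_1}-1$. It is therefore $\epsilon$-Lipschitz, and by Rademacher's theorem it has a derivative $D$ at some point $y$. Its distances depend only on differences of inputs, so

$$\|v(x^0+h)-v(x^0)\|\le\lim_{k\to\infty}k\,\|v(y+h/k)-v(y)\|=\|Dh\|.$$

The left side bounds the total variation distance. Hence (7) holds with $H=D^*D$.

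Since $\mathrm{tr}\,H\le n\epsilon^2$, the average distance in (7) over $h=x^j-x^0$ is at most $1/4$. The open balls of radius $r/2$ around the answers are disjoint. The average probability of landing in the correct ball is therefore at most $1/K+1/4\le1/2$. So the original mechanism has expected squared error at least $r^2/(8e)\ge r^2/25$ on some $x^j$. ∎

**Lemma 6.2.** *Let $z$ be the vector of answers to $N$ queries, each of sensitivity at most 1. Let $z_{(k)}$ be its $k$-th largest absolute entry. There is an $(\epsilon/2)$-differentially private procedure whose output $\hat z$, with probability at least $1-1/N$, has each $\hat z_i$ between $0$ and $z_i$ and satisfies*

$$\|z-\hat z\|_\infty\le z_{(k)}+Ck\ln(2N)/\epsilon.$$

*Proof.* Select $k$ distinct indices in turn by the exponential mechanism [McSherry and Talwar 2007], with score $|z_i|$ and budget $\epsilon/(4k)$ each. Measure each selected query with Laplace noise of scale $4k/\epsilon$. With the stated probability, all selection losses and noise values are at most $T=Ck\ln(2N)/\epsilon$. Shrink each measurement toward zero by $T$, stopping at zero, and output zero elsewhere. Selected entries then have error at most $2T$. Unselected entries have magnitude at most $z_{(k)}+T$. ∎

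### 6.2. The Range $1<p<2$

**Theorem 6.3. Polynomial gap.** *For each $1<p<2$, there is $c_p>0$ such that the following holds for infinitely many $n$ and every $\epsilon\le1$. On the unweighted star $G$, there are a $0/1$ workload and a bound $V$ for which every linear-measurement mechanism has error at least $n^{c_p}\cdot\mathrm{opt}_{\epsilon,0}(\mathcal C_p(G,V))$.*

*Proof.* Let $q=p/(p-1)>2$, and fix an even integer $h>q$. Let $Q$ be a large prime. The leaves of the star are the $N=Q^h$ polynomials $f$ of degree less than $h$ over $\mathbb F_Q$. Its center is denoted $*$, and $n=N+1$. For each $(a,v)\in\mathbb F_Q^2$, the workload contains the query $\sum_{f:f(a)=v}x_f$. Set

$$R=\frac{\sqrt Q}{6\epsilon},\qquad V=R\,(Q/N)^{1/q}.$$

Below, $C_p$ denotes constants that depend only on $p$.

*Linear measurements.* Let $x^{a,v}$ spread mass $R$ uniformly over the leaves with $f(a)=v$. Then $\|\nabla x^{a,v}\|_p=V$. Query $(a,v)$ has answer $R$ on this database and at most $R/Q$ on each of the others. So their answer vectors are at least $R/2$ apart.

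Let $x^0$ spread mass $R$ uniformly over all leaves. By pairwise independence of polynomial values, the Gram matrix of the vectors $x^{a,v}-x^0$ is block diagonal, with one block $(R^2/N)(QI-\mathbf 1\mathbf 1^T)$ for each $a$. Their average outer product thus has spectral norm

$$\frac{R^2}{NQ}\le\frac1{16n\epsilon^2}.$$

By Lemma 6.1, every linear-measurement mechanism has error at least $R/10$.

*The structure of the answers.* For $x$ in the model, write $Wx=z+(\sum_fx_f)\mathbf 1/Q$, where

$$z_{a,v}=\sum_fx_f\big(1[f(a)=v]-1/Q\big).$$

Each entry of $z$ has sensitivity at most 1. It is unchanged if $x_f$ is replaced by $x_f-x_*$ throughout. We claim that for every $\gamma\ge Q^{-1/2}$,

$$\|y\|_2=1,\ \ \|y\|_\infty\le\gamma\quad\Longrightarrow\quad\langle z,y\rangle\le C_pR\,\gamma^{1-2/q}.\tag{8}$$

For a uniformly random $f$, let $Y_a=y_{a,f(a)}-\mathbb Ey_{a,f(a)}$ and $Y=\sum_aY_a$. The $Y_a$ are $h$-wise independent and centered. They satisfy $|Y_a|\le2\gamma$ and $\mathbb EY^2=\sum_a\mathbb EY_a^2\le1/Q$.

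In the expansion of $\mathbb EY^h$, a term vanishes if some index occurs exactly once. Grouping the other terms by their number $j$ of distinct indices gives

$$\mathbb EY^h\le C_p\sum_{j=1}^{h/2}Q^{-j}\gamma^{h-2j}\le C_p\,\gamma^{h-2}/Q.$$

Interpolating between the second and $h$-th moments gives $\mathbb E|Y|^q\le C_p\gamma^{q-2}/Q$. By Hölder's inequality,

$$\langle z,y\rangle=\sum_f(x_f-x_*)Y(f)\le V\,(N\,\mathbb E|Y|^q)^{1/q},$$

which proves (8).

*A better mechanism.* Taking $\gamma=1$ in (8) gives $\|z\|_2\le C_pR$, so $z_{(k)}\le C_pR/\sqrt k$. Apply Lemma 6.2 to $z$ with $k=\lceil Q^{1/3}\rceil$. With probability at least $1-Q^{-2}$, the error $w=z-\hat z$ satisfies

$$\|w\|_\infty\le C_pR\,Q^{-1/6}\ln Q,\qquad\|w\|_2^2\le\langle z,w\rangle.$$

If $\|w\|_2>RQ^{-1/12}$, then for large $Q$ we can apply (8) to $y=w/\|w\|_2$ with $\gamma=Q^{-1/13}$. So in either case,

$$\|w\|_2\le C_pR\,Q^{-(1-2/q)/13}.$$

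Project $\hat z$ onto the ball of radius $C_pR$ that contains $z$. This does not increase the error, and it limits the contribution of the failure event to $C_pR/Q$. Finally, measure $\sum_fx_f$ with Laplace noise and the remaining budget $\epsilon/2$. Since $\|\mathbf 1/Q\|_2=1$, this adds error $O(1/\epsilon)=O(R/\sqrt Q)$.

Hence $\mathrm{opt}_{\epsilon,0}\le C_pR\,Q^{-(1-2/q)/13}$. The theorem follows for any positive $c_p<(1-2/q)/(13h)$. ∎

This proves part 3 of Theorem 1.1.

### 6.3. Data with a Sparse Spectrum

Theorem 4.3 allows any matrix that annihilates constants in place of $\nabla$. Theorem 5.5 cannot be extended in the same way. The obstruction arises for data that are compressible in a Fourier basis.

**Theorem 6.4.** *Let $n$ be a large power of two, and let $W$ be the Walsh–Hadamard matrix with $\pm1$ rows $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{n-1}$. Put $R=\sqrt n/(6\epsilon)$ and*

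$$\mathcal C=\Big\{x\ge0:\ \sum_{j\ge1}|\langle\chi_j,x\rangle|\le R\Big\}.$$

*Every linear-measurement mechanism has error $\Omega(n^{1/8}/\sqrt{\log n})\cdot\mathrm{opt}_{\epsilon,0}(\mathcal C)$.*

*Proof.* Take $x^0=R\mathbf 1/n$ and $x^j=R(\mathbf 1+\chi_j)/n$ for $j\ge1$. The answers $Wx^j$ are $\sqrt2R$ apart, and the average outer product in Lemma 6.1 has norm at most $2R^2/n^2$. So linear-measurement mechanisms have error at least $R/5$.

For the upper bound, apply Lemma 6.2 to $z=(\langle\chi_j,x\rangle)_{j\ge1}$ with $k=\lceil n^{1/4}\rceil$. Here $z_{(k)}\le R/k$. On success,

$$\|z-\hat z\|_2^2\le\|z\|_1\|z-\hat z\|_\infty\le CR^2n^{-1/4}\ln n.$$

Project onto the ball of radius $R$ and measure the total count, as in the previous proof. The resulting error is $O(Rn^{-1/8}\sqrt{\log n})$. ∎

Since $W/\sqrt n$ is orthogonal, the same gap holds for publishing the histogram itself.

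## 7. CONCLUSIONS AND FUTURE WORK

For graph smoothness models on real-valued counts, with polynomially bounded weights, fixed strategies are within polylogarithmic factors of the best $\epsilon$-differentially private mechanism for all graphs and workloads exactly when $p=1$ or $p\ge2$. For $p\ge2$, the relaxed decomposition of LRM already has the right form, once its objective and noise are changed. For $p=1$, a fixed strategy with reconstruction by linear programming suffices. In between, no choice of strategy, noise or reconstruction is enough in general.

Several questions remain. We have not optimized the logarithmic factors or evaluated the mechanisms experimentally. Our lower bound for $p=1$ uses real-valued databases, so it does not address competitors that exploit integrality. Finally, it is open whether some efficient mechanism that combines selection with measurement is near-optimal for every workload when $1<p<2$.
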